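# DOES SAMPLING THE GRAMMAR-CONDITIONAL LAW NEED BACKTRACKING? NEAR-OPTIMAL BEAMS, RARITY EXPONENTS AND A THRESHOLD FOR BRANCHING RANDOM MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samplers for a language model conditioned on a grammar spend model calls on lookahead, restarts and backtracking. We determine how many calls are necessary, up to polynomial factors, for every constraint on length-$n$ outputs and every *branching prior*. This is a random model in which the continuation of a prefix is independent of the rest of the model, given the next-token rows that lead to it.

If any adaptive sampler has mean total variation error $\varepsilon$ with $T$ expected forward passes, then a single left-to-right stochastic beam of width $O(n^2(T+1)/\delta^4)$ has mean error at most $\varepsilon+\delta$. The beam weights prefixes by an upper quantile of their future validity under the prior. When the constraint is a deterministic automaton and the rows are independent, with laws determined by position and state, one beam per state achieves the same bound without knowing the prior. On an arbitrary fixed model, the per-state beam also competes with every sampler that stays accurate when continuations are copied between prefixes of equal length and state.

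Two consequences follow for independent rows. For a fixed common row law with positive mean entries, an event of probability about $Z$ costs $Z^{-\eta}$ calls up to polynomial factors, for every $\eta$ above the mean model's largest relative excess log-loss on a token; no smaller exponent works for all constraints. For a fixed strongly connected, aperiodic automaton with branching, and state-dependent rows bounded away from zero, the cost is polynomial when an explicit rate is positive and $\exp(n^{1/2+o(1)})$ otherwise.

## 1 INTRODUCTION

Masking illegal tokens makes an output valid but changes its distribution. The model conditioned on validity, $\mu^\star$, weights each prefix $v$ by its future validity $\Phi(v)$, the probability that the model completes $v$ to a valid string (Park et al., 2024).

Anonymous (2027) show that a speculative verifier reproduces $\mu^\star$ closely once it is given $\Phi$, and they study the cost of acquiring the necessary next-token rows. Their events have probabilities as small as $7\times10^{-38}$. On their unseen schemas, certifying an error of 0.02 takes a median 93% of the full table. Their information bound concerns rows that have already been read. It leaves open which rows a sampler should read, and how many it needs.

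For a worst-case black box the answer is discouraging, because any unread prefix may hide most of the valid mass. The more useful question is what a sampler can gain from statistical knowledge of the model. Such knowledge may come from a draft, from a table computed at another precision, or from prefixes with the same parser state behaving alike. We ask for the least error achievable with a given number of calls, and for the kind of algorithm that achieves it.

**What is new.** Existing analyses give sufficient conditions for particular samplers, or locate thresholds in particular random tree models. We characterize the optimal trade-off between error and calls for every branching prior and every constraint. The lower bound covers all adaptive samplers, and the matching algorithm never looks ahead or backtracks. The algorithm is assembled from known components. Our contribution is its optimality and the quantity that governs it: how unusual the future validity of the output's prefixes has to be.

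**Contributions.**

1. *The optimal error curve.* For branching priors, Theorem 4 bounds the error of every sampler from below, and that of a beam from above, by the same function. For automaton constraints with independent rows whose laws depend on position and state, the beam needs no draft, table or prior.
2. *A guarantee without a prior.* For every fixed model and automaton constraint, Theorem 6 compares the beam with every sampler that is accurate on the model's transplants, which copy continuations between prefixes of equal length and state.
3. *The exponent of rarity.* For independent rows satisfying a moment condition with parameter $\eta\le1$, Theorem 7 replaces the $1/Z$ of rejection sampling by $Z^{-\eta}$, up to polynomial factors. For identically distributed rows it identifies the best exponent.
4. *A sharp threshold.* For strongly connected, aperiodic automata with branching, and independent state-dependent rows bounded away from zero, Theorem 8 separates polynomial from stretched-exponential cost. The critical case is included.

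## 2 RELATED WORK

**Samplers of the conditional law.** ASAp (Park et al., 2024), CARS (Parys et al., 2026) and Spec-4 (Anonymous, 2027) refine upper bounds on $\Phi$ over repeated attempts. Conditioning a general autoregressive model is computationally hard (Pachet & Roy, 2026). Tractable surrogates provide approximate future validity (Zhang et al., 2023; Dang et al., 2026; Sun & Meel, 2026). Theorem 7 quantifies what such a table saves in an idealized case, where the surrogate is the mean of the target.

**Particles and backtracking.** Sequential Monte Carlo is widely used for conditioning (Zhao et al., 2024; Loula et al., 2025). Rohatgi et al. (2025) prove guarantees for backtracking with an approximate value function. Golowich et al. (2026) prove guarantees for particle filters under coverage and divergence conditions, and a lower bound for myopic filters. Theorem 2 is an upper bound of this kind. It needs no bound on the one-step growth of $\Phi$ and charges each prefix at most one unit, which lets it meet a lower bound for arbitrary samplers.

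**Stochastic beams.** Our thinning probabilities are those of Fearnhead & Clifford (2003), and Meister et al. (2021) study related beams for text. Stratified sampling of a search tree goes back to Chen (1992). Anderson et al. (2017) keep one deterministic beam per automaton state. Ranking by an upper posterior quantile is the principle of Bayes-UCB (Kaufmann et al., 2012).

**Search and sampling on random trees.** Karp & Pearl (1983) and Pemantle (2009) study search in trees with independent costs. Addario-Berry & Maillard (2020) find the optimization threshold of the continuous random energy model, and Lee & Wu (2024) sample that model at high temperature.

Closest to Theorem 8 are Ho & Maillard (2022). For a single-type branching random walk they give an efficient approximation in relative entropy per step below the critical inverse temperature, and an $\exp(\Omega(\sqrt n))$ lower bound above it. In that case their lower bound is sharper than ours by a factor $\sqrt{\log n}$ in the exponent.

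We take from this literature the observation that a rare subtree cannot be found quickly. We also use its standard moment and change-of-measure arguments (Kahane & Peyrière, 1976; Shi, 2015). The proof of Theorem 6 follows the pattern of optimality proofs for A\* (Dechter & Pearl, 1985).

## 3 WHAT A BEAM SAMPLES

**Setup.** Let $V$ be a finite vocabulary and $\mathcal C\subseteq V^n$ a known constraint, with $n\ge2$. Shorter outputs can be padded. A model $p$ assigns a probability vector $p(\cdot\mid v)$, called a *row*, to every prefix with $|v|<n$. Write $p(v)$ for the product of row entries along $v$, and set

$$\Phi(v)=\sum_{z:\,vz\in\mathcal C}p(z\mid v),\qquad Z=\Phi(\emptyset),\qquad \mu^\star(v)=\frac{p(v)\Phi(v)}{Z}.$$

We assume $Z>0$, almost surely when $p$ is random. On complete strings $\mu^\star$ is the conditional law, and on prefixes it gives that law's marginals. A prefix is *live* if it extends to a string of $\mathcal C$. The *subtree* of $v$ consists of the rows at $v$ and at its extensions.

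**Definition 1** (Samplers and their error)**.** A *call* submits a string and returns the rows at all its prefixes, as one forward pass does. A *sampler* is any randomized algorithm that makes adaptive calls and then returns a string or a failure symbol. Its other computation is unrestricted. Its *error* on $p$ is the total variation (TV) distance between its output law and $\mu^\star$. Under a prior on $p$, which the sampler may know, its *mean error* is the expectation of that distance.

### 3.1 The beam

A beam has an integer width $N\ge1$, a label $\ell(v)$ and a multiplier $\psi(v)\ge0$. The multiplier may depend on the rows at the proper prefixes of $v$.

**Algorithm 1.** Start with $w(\emptyset)=1$ and all other weights zero. For $t=1,\dots,n$:

1. Read the row at every prefix $v$ of length $t-1$ with $w(v)>0$, and put $\tilde w(vy)=w(v)p(y\mid v)$.
2. If $t<n$, treat each label class of length-$t$ prefixes separately, with scores $a_v=\tilde w(v)\psi(v)$.
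   - If at most $N$ scores are positive, put $\tau=0$ and $\pi_v=\mathbf 1[a_v>0]$.
   - Otherwise put $\pi_v=\min\{1,a_v/\tau\}$, where $\tau>0$ solves $\sum_v\pi_v=N$.
   - Keep each $v$ independently with probability $\pi_v$, and give a kept prefix the weight $w(v)=\tilde w(v)/\pi_v$.

Finally let $\hat Z=\sum_{x\in\mathcal C}\tilde w(x)$. Return $x\in\mathcal C$ with probability $\tilde w(x)/\hat Z$, or fail if $\hat Z=0$.

With $m$ labels the beam reads at most $nmN$ rows in expectation, in $n$ batched rounds. When $\mathcal C$ is given by a deterministic automaton, the **state beam** labels each prefix by its state and takes $\psi=1$ on live prefixes and $\psi=0$ elsewhere. It uses no estimate of future validity.

### 3.2 A bound for every model

An *envelope* is a function $U(v)=u_{|v|,\ell(v)}\psi(v)$ with nonnegative constants $u_{t,\ell}$. These constants may depend on the whole model, and the beam does not know them. Define

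$$b(U)=\mu^\star\{x:\ \Phi(x_{\le t})>U(x_{\le t})\text{ for some }1\le t<n\},$$

$$\kappa(U)=\sum_{1\le|v|<n}\min\Big\{1,\frac{p(v)U(v)}{Z}\Big\}.$$

Thus $b$ is the conditional mass that escapes the envelope. The sum $\kappa$ counts, fractionally, the prefixes that would matter if their future validity reached it.

**Theorem 2** (Error of a beam)**.** *For every model, constraint and envelope, Algorithm 1 has error at most*

$$b(U)+\tfrac32\big(\kappa(U)/N\big)^{1/3}.$$

The proof is in Section A.1. For example, suppose that $\Phi$ varies by at most a factor $K$ among live prefixes of equal length and state. The class maxima form an envelope with $b=0$ and $\kappa\le nK$. The state beam then has error at most $\delta$ at width $O(nK/\delta^3)$, whatever the value of $Z$ and however much $\Phi$ differs between states.

## 4 WHAT ANY SAMPLER CAN ACHIEVE

### 4.1 Random models

**Definition 3** (Branching priors)**.** A prior on models is *branching* if, for every $v$, the subtree of $v$ is conditionally independent of all other rows given the rows at the proper prefixes of $v$. For an automaton constraint, a prior is *state-homogeneous* if its rows are independent and the law of each row depends only on the length and state of its prefix.

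Branching priors include an arbitrary known draft perturbed by independent errors. They also allow the error in a row to depend on all earlier errors along its path. The automaton in Definition 3 may carry extra information, such as the last few tokens.

For $s>1$, define the upper quantile of future validity and the mass that exceeds it:

$$U_s(v)=\inf\big\{u\ge0:\ \Pr[\Phi(v)>u\mid\text{rows at the proper prefixes of }v]\le1/s\big\},$$

$$\Psi(s)=\mathbb E\,b(U_s).$$

In words, $\Psi(s)$ is the probability that a draw from $\mu^\star$ passes through a prefix whose future validity is a one-in-$s$ surprise. The **quantile beam** at level $s$ has one label and $\psi=U_s$.

**Theorem 4** (The optimal error curve)**.** *Fix a constraint, a branching prior and $s>1$.*

*(a) Every sampler with at most $T$ expected calls has mean error at least $\Psi(s)-n(T+1)/s$.*

*(b) The quantile beam at level $s$ has mean error at most $\Psi(s)+2(ns/N)^{1/3}$.*

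*(c) For an automaton constraint and a state-homogeneous prior, the state beam satisfies the bound in (b) for all $s>1$ simultaneously.*

The proof is in Section A.2. It uses the two defining inequalities of a quantile. A subtree exceeds its quantile with probability at most $1/s$, so a sampler with few calls does not find one that does. A subtree also reaches its quantile with probability at least $1/s$. The conditional masses at each length sum to one, so each length contributes only $O(s)$ to $\kappa$ in expectation. No moment or concentration assumption enters.

**Corollary 5** (One pass suffices)**.** *Under a branching prior, suppose that some sampler has mean error $\varepsilon$ with $T$ expected calls. For $\delta\in(0,1)$, the quantile beam at level $s=2n(T+1)/\delta$ and width*

$$N\ge128\,n^2(T+1)/\delta^4$$

*has mean error at most $\varepsilon+\delta$. For an automaton constraint and a state-homogeneous prior, so does the state beam of this width.*

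*Proof.* Part (a) gives $\Psi(s)\le\varepsilon+\delta/2$, and the second term in (b) is at most $\delta/2$. □

The competing sampler may use tree search, Markov chains or restarts, and may be designed for the prior. The state beam is one algorithm for all state-homogeneous priors.

The proofs of Theorems 2 and 4 never use that rows sum to one. They therefore apply to arbitrary nonnegative edge weights, including the continuous random energy model at every temperature and covariance profile.

### 4.2 A fixed model

Without a prior, a sampler could have the answer for one model built in, so a comparison must require accuracy on some nearby models. Let $\mathcal C$ be given by a deterministic automaton. A *transplant* of $p$ chooses a length $t$ and replaces the subtrees of some length-$t$ prefixes. Each replacement is a copy of a subtree that $p$ already has at a prefix of the same length and state.

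**Theorem 6** (Optimality against transplants)**.** *Let $p$ be any model. Suppose that a sampler has error at most $1/4$ on every transplant of $p$ and makes $T$ expected calls on $p$. Then, for $\delta\in(0,1)$, the state beam of width $N\ge38\,n(T+1)/\delta^3$ has error at most $\delta$ on $p$.*

The proof is in Section A.3. It also shows the price of demanding accuracy on *all* models, as an exact black-box sampler does. Take uniform rows on three tokens and forbid one token. Any such sampler needs $e^{\Omega(n)}$ calls on this model, while the state beam needs width $O(n/\delta^3)$.

## 5 WHERE THE COST IS LARGE

In this section the rows are independent. Let $q(y\mid v)=\mathbb E\,p(y\mid v)$ be the *mean model*, which can be regarded as a perfectly calibrated draft. Its future validity is $\bar\Phi(v)=\mathbb E\,\Phi(v)$, and its event probability is $\bar Z=\mathbb EZ$.

### 5.1 The exponent of rarity

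For $\lambda\in(0,1]$ and $\eta\in[0,1]$, consider the condition

$$\mathbb E\,p(y\mid v)^{1+\lambda}\le q(y\mid v)^{1+\lambda-\lambda\eta}\qquad\text{for all }v,y.\tag{1}$$

It always holds with $\eta=1$, and it holds with $\eta=0$ when the draft equals the target.

**Theorem 7** (Rarity exponent)**.** *(a) Let the rows be independent and satisfy (1), and let the constraint be arbitrary. Suppose $\Pr[Z<z]\le\delta$, with $z>0$ and $\delta\in(0,1)$, and put*

$$s=|V|\,(n/\delta)^{3/\lambda}\,z^{-\eta}.$$

*The quantile beam at level $s$ and width $N\ge ns/\delta^3$ has mean error at most $5\delta$. So does the state beam if the constraint is an automaton and the prior is state-homogeneous. The one-label beam with $\psi=\bar\Phi$ has mean error at most $6\delta$ at width $N\ge ns\bar Z/(z\delta^3)$.*

*(b) Let all rows be independent copies of a fixed random vector $P$. Assume that $P$ is not almost surely a point mass and that every $q_y=\mathbb EP_y$ is positive. Put*

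$$d_y=\mathbb E\Big[\frac{P_y}{q_y}\log\frac{P_y}{q_y}\Big],\qquad \eta^\star=\max_y\frac{d_y}{\log(1/q_y)}.$$

*For every $\eta\in(\eta^\star,1]$, condition (1) holds for some $\lambda$. For every $\eta<\eta^\star$, there are automaton constraints with $\bar Z\to0$, $n=O(\log(1/\bar Z))$ and $Z/\bar Z\to1$ in probability, on which every sampler with at most $\bar Z^{-\eta}$ expected calls has mean error tending to one, provided $\eta^\star>0$.*

The proof is in Section A.5. The number $d_y$ is the draft's expected excess log-loss given that the target emits $y$. Hence $\eta^\star$ is the largest fraction of the draft's loss on a token that the target avoids. The hard constraints are a free field followed by forced tokens.

Independent numerical errors are one application. If each row is the softmax of fixed logits plus errors in $[-\xi,\xi]$, independent across prefixes, then (1) holds with $\lambda=1$ and $\eta=O(\xi^2)$, as checked in Section A.5.

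### 5.2 A threshold for regular constraints

Fix a deterministic automaton with partial transitions and at least one accepting state. Assume that its transition graph is strongly connected and aperiodic, and that some state has two legal tokens. Let the rows be independent. At a prefix with state $\sigma$, let the row be a copy of a fixed random vector $P_\sigma$ whose entries are at least $p_{\min}>0$.

Define

$$M_\beta(\sigma,\sigma')=\sum_{y:\ \sigma\xrightarrow{y}\sigma'}\mathbb E\,P_\sigma(y)^\beta,$$

let $\Lambda(\beta)$ be the logarithm of the Perron eigenvalue of $M_\beta$, and put $h=\Lambda(1)-\Lambda'(1)$.

**Theorem 8** (Sharp threshold)**.** *Under these assumptions the following hold for large $n$, with constants depending only on the automaton and the row laws.*

*(a) If $h>0$, the state beam has mean error at most $\delta$ at width $(n/\delta)^{O(1)}$, for every $\delta\in(0,1)$.*

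*(b) If $h\le0$, every sampler with at most $\exp(c\sqrt{n/\log n})$ expected calls has mean error tending to one. The state beam of width $\exp(C\sqrt{n\log n})$ has mean error tending to zero.*

The proof is in Section A.6. Both cases occur with a single state. Suppose that two legal tokens equally share a random legal mass $\zeta$, and let $W=\zeta/\mathbb E\zeta$. Then

$$h=\log2-\mathbb E[W\log W].$$

The threshold compares the entropy of the legal choices with the dispersion of the legal mass. Multiplying $\zeta$ by a small constant makes the event exponentially rarer and leaves $h$ unchanged.

## 6 DISCUSSION AND SCOPE

Under a branching prior, the number of calls is governed by how surprising the future validity along a typical valid output is. Lookahead and backtracking can save only polynomial factors. This is consistent with the finding of Anonymous (2027) that the masking gap tracks dispersion more closely than rarity, although our results concern cost and we report no experiments.

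A trained transformer shares parameters between branches, so it is not a draw from a nontrivial branching prior. Only Theorems 2 and 6 apply to it without a modelling assumption. The beams are approximate, and they do not certify that their width is sufficient. For general constraints, including context-free ones, we bound model calls but not the work of computing $U_s$. The polynomial factors in Corollary 5 and the logarithmic factors in Theorem 8 are not claimed to be tight.

## A PROOFS

### A.1 Proof of Theorem 2

The model is fixed, and expectations are over the thinning. Write $b=b(U)$ and $\kappa=\kappa(U)$. Induction on length gives $\mathbb E\tilde w(v)\le p(v)$.

**Step 1: reduction to the total weight.** Let $\nu$ be the output law. For $x\in\mathcal C$, both $\nu(x)$ and $\mu^\star(x)$ are at least $\mathbb E[\tilde w(x)/\max\{Z,\hat Z\}]$. Summing over $x$,

$$\mathrm{TV}(\nu,\mu^\star)=1-\sum_x\min\{\nu(x),\mu^\star(x)\}\le\mathbb E(1-\hat Z/Z)^+.$$

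**Step 2: a martingale.** Call $x\in\mathcal C$ *good* if $\Phi(x_{\le t})\le U(x_{\le t})$ for all $1\le t<n$. Let $G(v)$ be the probability that the model completes $v$ to a good string. If $\Phi(v)>U(v)$ then $G(v)=0$, so $G(v)\le U(v)$ whenever $1\le|v|<n$. In particular, a prefix of score zero has $\tilde w(v)G(v)=0$.

For $0\le t<n$ put $Y_t=\sum_{|v|=t}w(v)G(v)$. Since $\sum_{|v|=t}\tilde w(v)G(v)=Y_{t-1}$, this is a nonnegative martingale. It satisfies $Y_0=(1-b)Z$ and $Y_{n-1}\le\hat Z$.

**Step 3: one thinning step.** The quantity

$$K_t=\sum_{|v|=t}\min\{1,\tilde w(v)U(v)/Z\}$$

is determined before the thinning at length $t$. By concavity, $\sum_{t=1}^{n-1}\mathbb EK_t\le\kappa$.

Consider a class with threshold $\tau$ and envelope constant $u$, and put $\theta=\tau u/Z$. If $\theta>0$, summing over the class gives

$$N=\sum_v\min\Big\{1,\frac{\tilde w(v)U(v)}{\theta Z}\Big\}\le\frac{K_t}{\min\{1,\theta\}}.$$

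Hence $K_t<N$ implies $\theta\le K_t/N$ in every class.

A prefix with $0<\pi_v<1$ contributes to the conditional variance of $Y_t$ at most

$$\frac{\tilde w(v)^2G(v)^2}{\pi_v}=\tilde w(v)G(v)\,\frac{\tau G(v)}{\psi(v)}\le\tilde w(v)G(v)\,\theta Z.$$

The decisions are independent. On $\{K_t<N\}$, the conditional variance of $Y_t$ is therefore at most $ZY_{t-1}K_t/N$.

**Step 4: stopping.** Fix $\gamma\in(0,1)$, and let

$$I_t=\mathbf 1[K_1+\dots+K_t\le\gamma N],\qquad Y'_t=Y_0+\sum_{j\le t}I_j(Y_j-Y_{j-1}).$$

The indicators are predictable and nonincreasing. So $Y'$ is a stopped copy of $Y$, and it is a nonnegative martingale. By Step 3,

$$\operatorname{Var}Y'_{n-1}\le\frac ZN\sum_t\mathbb E[I_tK_tY'_{t-1}]=\frac ZN\,\mathbb E\Big[Y'_{n-1}\sum_tI_tK_t\Big]\le\gamma Z^2.$$

Markov's inequality gives $\Pr[Y'_{n-1}\ne Y_{n-1}]\le\kappa/(\gamma N)$. The negative part of a centered variable has mean at most half its standard deviation. Therefore

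$$\mathbb E(1-\hat Z/Z)^+\le\frac{\kappa}{\gamma N}+b+\frac{\sqrt\gamma}{2}.$$

For $0<\kappa<N$, take $\gamma=(\kappa/N)^{2/3}$. For $\kappa=0$ let $\gamma\to0$, and for $\kappa\ge N$ the theorem is trivial. □

### A.2 Proof of Theorem 4

Say that a sampler *enters* $v$ if it submits or returns a string having $v$ as a prefix. Until it first does so, it sees no row in the subtree of $v$. Whether it enters $v$ is thus determined by its own randomness and the rows outside that subtree. Let $\mathcal G_v$ be the $\sigma$-field of those rows.

**Lemma 9** (Rare subtrees are not found)**.** *For $|v|<n$, let $B_v$ be events determined by the model, with $\Pr[B_v\mid\mathcal G_v]\le\alpha$. A sampler with at most $T$ expected calls returns a string having a prefix $v$ for which $B_v$ holds with probability at most $\alpha n(T+1)$.*

*Proof.* Conditioning on $\mathcal G_v$ and the sampler's randomness gives $\Pr[\text{enter }v,\ B_v]\le\alpha\Pr[\text{enter }v]$. Each call, and the output, enters at most one prefix of each length. Sum over $v$. □

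**Step 1: the quantile.** By the branching property, $U_s(v)$ is also the conditional quantile of $\Phi(v)$ given $\mathcal G_v$. Hence

$$\Pr[\Phi(v)>U_s(v)\mid\mathcal G_v]\le\frac1s\le\Pr[\Phi(v)\ge U_s(v)\mid\mathcal G_v].\tag{2}$$

**Step 2: the lower bound.** Apply Lemma 9 with $B_v=\{\Phi(v)>U_s(v)\}$. The set of strings defining $b(U_s)$ has mean mass $\Psi(s)$ under $\mu^\star$. It has mean mass at most $n(T+1)/s$ under the sampler. For each model, the error is at least the difference of the two masses. This proves (a).

**Step 3: few prefixes can matter.** Let $Z_{-v}=Z-p(v)\Phi(v)$ be the mass of valid strings that do not extend $v$. Both $Z_{-v}$ and $A_v=p(v)U_s(v)$ are $\mathcal G_v$-measurable. On $\{\Phi(v)\ge U_s(v),\ A_v>0\}$,

$$\mu^\star(v)\ge\frac{A_v}{A_v+Z_{-v}}\ge\frac12\min\Big\{1,\frac{A_v}{Z_{-v}}\Big\}.$$

Here the minimum is read as $1$ if $Z_{-v}=0<A_v$, and below it is read as $0$ if $A_v=0$. Using $Z\ge Z_{-v}$ and the right inequality of (2),

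$$\mathbb E\min\{1,A_v/Z\}\le\mathbb E\min\{1,A_v/Z_{-v}\}\le2s\,\mathbb E\mu^\star(v).$$

The masses $\mu^\star(v)$ sum to one at each length, so $\mathbb E\,\kappa(U_s)\le2ns$.

**Step 4: the beams.** For the quantile beam, $U_s$ is the envelope with all constants equal to one. Theorem 2 and Jensen's inequality bound the mean error by $\Psi(s)+\frac32(2ns/N)^{1/3}$. This proves (b).

Under a state-homogeneous prior, the law of $\Phi(v)$ depends only on the length and state of $v$. The same is true of $U_s(v)$, which vanishes when $v$ is not live. So every $U_s$ is an envelope for the state beam, which proves (c). □

### A.3 Proof of Theorem 6

**Step 1: disjoint groups.** Let $U(v)$ be the maximum of $\Phi$ over prefixes with the length and state of $v$. This is an envelope for the state beam, with $b(U)=0$.

Fix $t$. For $|v|=t$ put $c_v=\min\{1,p(v)U(v)/Z\}$, and let $\kappa_t=\sum_vc_v$. Greedily form disjoint groups of prefixes, each with $\sum c_v\in[3,4)$, until the remaining sum is below 3. The number $g$ of groups satisfies $\kappa_t\le4g+3$.

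**Step 2: every group must be entered.** For a group $J$, give each $v\in J$ a subtree attaining $U(v)$. In this transplant the valid strings through $J$ have mass at least $3Z$, and all other valid strings have mass at most $Z$. The sampler therefore enters $J$ with probability at least $3/4-1/4=1/2$.

Its executions on $p$ and on the transplant agree until it enters $J$. So it enters $J$ with probability at least $1/2$ on $p$ as well.

**Step 3: counting.** Each call, and the output, enters at most one group. Hence $g/2\le T+1$, so $\kappa_t\le8T+11$ and $\kappa(U)\le11n(T+1)$. Since $11\cdot(3/2)^3<38$, Theorem 2 completes the proof. □

If the sampler is accurate on all models, Step 2 may give each live prefix a subtree that is valid with probability one. Then

$$8T+11\ge\sum_{|v|=t,\ v\text{ live}}\min\{1,p(v)/Z\}.$$

In the three-token example the right side is $\min\{2^t,(3/2)^{n-t}\}$, which is $e^{\Omega(n)}$ at $t=\lfloor n/2\rfloor$.

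### A.4 Moments of future validity

**Lemma 10.** *Let the rows be independent, $\lambda\in(0,1]$, $|v|<n$ and $\bar\Phi(v)>0$. Put $W=\Phi(v)/\bar\Phi(v)$ and $a_u=p(u\mid v)\bar\Phi(vu)/\bar\Phi(v)$. Then*

$$\mathbb EW^{1+\lambda}\le|V|^\lambda\sum_{1\le|u|\le n-|v|}\mathbb Ea_u^{1+\lambda},\tag{3}$$

$$\mathbb E\big[\mu^\star(v)\mathbf 1[\Phi(v)>U_s(v)]\big]\le\mathbb E\mu^\star(v)\cdot\big(s^{-\lambda}\,\mathbb EW^{1+\lambda}\big)^{1/(1+\lambda)}.\tag{4}$$

*Proof.* We have $W=\sum_xa_x$ over complete continuations $x$. Put $r_u=\sum_ya_{uy}$. Fix $x$, and split the other continuations according to the prefix at which they leave $x$. Independence gives

$$\mathbb E[W\mid\text{rows along }x]\le\sum_{u\text{ proper prefix of }x}r_u.$$

The map $w\mapsto w^\lambda$ is concave and subadditive, so $\mathbb E[a_xW^\lambda]\le\sum_u\mathbb E[a_xr_u^\lambda]$, with the same range of $u$. Given the rows up to and including the one at $vu$, the sum of $a_x$ over extensions of $u$ has mean $r_u$. Summing over $x$ gives $\mathbb EW^{1+\lambda}\le\sum_u\mathbb Er_u^{1+\lambda}$. Now (3) follows from $r_u^{1+\lambda}\le|V|^\lambda\sum_ya_{uy}^{1+\lambda}$.

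For (4), condition on $\mathcal G_v$. Then $\mu^\star(v)=Wg(W)$, where

$$g(w)=\frac{p(v)\bar\Phi(v)}{p(v)\bar\Phi(v)w+Z_{-v}}$$

is nonincreasing. The indicator $I$ in (4) is nondecreasing in $W$. Apply Chebyshev's association inequality under the probability measure with density $W$:

$$\mathbb E[\mu^\star(v)I\mid\mathcal G_v]\le\mathbb E[\mu^\star(v)\mid\mathcal G_v]\ \mathbb E[WI].$$

Hölder's inequality and $\mathbb EI\le1/s$ finish the proof. □

### A.5 Proof of Theorem 7

**Step 1: the moment bound.** In Lemma 10, put $\bar a_u=\mathbb Ea_u$. These numbers sum to one at each length, and $q(u\mid v)\ge\bar a_u\bar\Phi(v)$. For $\bar a_u>0$, independence and (1) give

$$\mathbb Ea_u^{1+\lambda}\le\bar a_u^{1+\lambda}q(u\mid v)^{-\lambda\eta}\le\bar a_u^{1+\lambda-\lambda\eta}\,\bar\Phi(v)^{-\lambda\eta}\le\bar a_u\,\bar\Phi(v)^{-\lambda\eta}.$$

By (3), $\mathbb EW^{1+\lambda}\le n|V|^\lambda\bar\Phi(v)^{-\lambda\eta}$.

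**Step 2: the error curve.** The minimal prefixes with $\bar\Phi(v)<\delta z$ form an antichain. The valid strings through them have expected $p$-mass $\sum_vq(v)\bar\Phi(v)\le\delta z$. Their expected $\mu^\star$-mass is therefore at most $\Pr[Z<z]+\delta\le2\delta$.

Apply (4) to the prefixes with $\bar\Phi(v)\ge\delta z$ and sum:

$$\Psi(s)\le2\delta+n\big(n|V|^\lambda(\delta z)^{-\lambda\eta}s^{-\lambda}\big)^{1/(1+\lambda)}\le2\delta+n\,(\delta/n)^{2/(1+\lambda)}\le3\delta.$$

Theorem 4 gives the first two claims of (a).

**Step 3: the draft's table.** Markov's inequality gives $U_s\le s\bar\Phi$, so the envelope $s\bar\Phi$ has $\mathbb Eb\le\Psi(s)$. Moreover,

$$\mathbb E\big[\kappa(s\bar\Phi)\mathbf 1[Z\ge z]\big]\le\frac sz\sum_{1\le|v|<n}q(v)\bar\Phi(v)\le\frac{ns\bar Z}{z}.$$

By Theorem 2 and Jensen's inequality, the mean error is at most $\delta+3\delta+\frac32\delta\le6\delta$.

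**Step 4: attaining the exponent.** In the setting of (b), condition (1) reads

$$\lambda^{-1}\log\mathbb E(P_y/q_y)^{1+\lambda}\le\eta\log(1/q_y).$$

The left side tends to $d_y$ as $\lambda\to0$. So (1) holds for small $\lambda$ when $\eta>\eta^\star$.

**Step 5: the matching constraint.** Let $\eta<\eta^\star$ with $\eta^\star>0$, and let $y$ attain $\eta^\star$. Since $\rho=\mathbb E\sum_{y'}P_{y'}^2<1$, there is an integer $A$ with $\rho^A<q_y^2$. Let $\mathcal C$ consist of $Ak$ arbitrary tokens followed by $y^k$.

For $|v|=Ak$, the variables $\Phi(v)$ are independent products of $k$ copies of $P_y$. Thus $\bar Z=q_y^k$ and

$$\operatorname{Var}Z\le\mathbb E\sum_{|v|=Ak}p(v)^2=\rho^{Ak}=o(\bar Z^2).$$

Hence $Z/\bar Z\to1$ in probability as $k\to\infty$.

Choose $a>0$ with $\eta\log(1/q_y)<a<d_y$. For $|v|=Ak$ let $B_v=\{\Phi(v)>e^{ak}\bar Z\}$, which has probability at most $e^{-ak}$.

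Under the measure with density $\Phi(v)/\bar Z$, the variable $\log(\Phi(v)/\bar Z)$ is a sum of $k$ independent, identically distributed terms of mean $d_y$. The law of large numbers gives $\mathbb E[\Phi(v)\mathbf 1_{B_v^c}]=o(\bar Z)$. So the strings through prefixes satisfying $B_v$ have $\mu^\star$-mass tending to one in probability. By Lemma 9, the sampler returns such a string with probability at most $n(\bar Z^{-\eta}+1)e^{-ak}\to0$. □

**Bounded logit errors.** Write $P$ for one row entry and $q$ for its mean. With logit errors in $[-\xi,\xi]$, both $P/q$ and $(1-P)/(1-q)$ lie in $[e^{-4\xi},e^{4\xi}]$. Hence $|P-q|\le2\sinh(4\xi)\,q(1-q)$. With $\eta=4\sinh^2(4\xi)$,

$$\mathbb EP^2\le q^2\big(1+\eta(1-q)\big)\le q^{2-\eta}.$$

This is (1) with $\lambda=1$; if this value of $\eta$ exceeds one, use $\eta=1$.

### A.6 Proof of Theorem 8

Constants $c,C>0$ may change from line to line. A string is *legal* if the automaton can read it.

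**Step 1: the polynomial case.** If $h>0$, choose $\lambda\in(0,1]$ with $\Lambda(1+\lambda)<(1+\lambda)\Lambda(1)$. By the Perron–Frobenius theorem, $\bar\Phi(v)$ is within constant factors of $e^{(n-|v|)\Lambda(1)}$ for live $v$. In Lemma 10, therefore,

$$\sum_{|u|=j}\mathbb Ea_u^{1+\lambda}\le Ce^{j\Lambda(1+\lambda)-j(1+\lambda)\Lambda(1)}.$$

This is summable in $j$, so $\mathbb EW^{1+\lambda}\le C$ uniformly in $v$ and $n$. By (4), $\Psi(s)\le Cns^{-\lambda/(1+\lambda)}$. Theorem 4(c) gives (a).

**Step 2: a centered walk.** Now let $h\le0$. The graph is strongly connected and some state has two legal tokens, so $\Lambda(0)>0$. By continuity, some $\beta\in(0,1]$ satisfies $\Lambda(\beta)=\beta\Lambda'(\beta)$. For legal $v$ define the height

$$H(v)=|v|\Lambda(\beta)-\beta\log p(v).$$

Let $r$ be a positive right eigenvector of $M_\beta$, and define a walk $(H_t)$ with $H_0=0$ as follows. In state $\sigma$, choose a row $P$ and a transition $\sigma\xrightarrow{y}\sigma'$ with density

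$$P(y)^\beta e^{-\Lambda(\beta)}\,r(\sigma')/r(\sigma)$$

relative to the law of $P_\sigma$ and counting measure on transitions. Then add $\Lambda(\beta)-\beta\log P(y)$ to the height. Multiplying these densities along a path shows that, for every $F\ge0$,

$$\mathbb E\sum_{|v|=k,\ v\text{ legal}}e^{-H(v)}F\big(H(v_{\le1}),\dots,H(v)\big)\ \asymp\ \mathbb E\,F(H_1,\dots,H_k).\tag{5}$$

The constants are independent of $k$, $F$ and the starting state.

The sums $\sum_{|v|=k}e^{-H(v)}r(\text{state of }v)$ over legal $v$ form a nonnegative martingale. Its maximal inequality, applied within a subtree, gives for legal $v$

$$\Pr\big[H(u)<H(v)-a\text{ for some legal extension }u\text{ of }v\ \big|\ \mathcal G_v\big]\le Ce^{-a}.\tag{6}$$

The walk has bounded steps and stationary drift $\Lambda(\beta)-\beta\Lambda'(\beta)=0$. Solving the Poisson equation of its finite state chain $(\sigma_t)$ writes $H_t$ as a martingale with bounded increments plus $f(\sigma_0)-f(\sigma_t)$.

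The stationary variance of the martingale increments is positive. Otherwise $\Lambda(\beta)-\beta\log P_\sigma(y)=f(\sigma)-f(\sigma')$ almost surely on every transition. Then $\Lambda$ would be affine, and $h=\Lambda(0)>0$.

The martingale invariance principle (Hall & Heyde, 1980) applies to bounded increments whose average conditional variance converges to a positive constant. It shows that the diffusively rescaled walk converges to a nondegenerate Brownian motion from every starting state.

**Step 3: three estimates for the walk.** For large $a$ and $k$, and some constant $C_0$,

$$\Pr\big[\max_{t\le k}H_t>a\big]\le e^{-ca^2/k},\tag{7}$$

$$\Pr\big[H_i-H_j\le a\text{ for all }i\le j\le k\big]\le Ce^{-ck/a^2},\tag{8}$$

$$\Pr\big[\min_{t\le k}H_t\ge-C_0,\ H_k\le C_0\big]\ge k^{-C}.\tag{9}$$

Estimate (7) is Azuma's maximal inequality. For (8), the walk falls by more than $a$ in each block of $\lceil a^2\rceil$ steps with conditional probability at least $c$.

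For (9), the invariance principle gives $L_0$ and $c>0$ with the following property. For every $L\ge L_0$, every starting state and every $|d|\le2\sqrt L$, the first $L$ steps stay within $\sqrt L/4$ of the straight line from $0$ to $d$ with probability at least $c$. Uniformity in $d$ follows from a finite net of slopes.

Split $[0,k]$ into $O(\log k)$ blocks whose lengths $L_i\ge L_0$ first grow and then shrink geometrically. Take neighbouring lengths within a factor four of each other, and the first and last equal to $L_0$. Follow the shifted walk $H_t+\sqrt{L_0}$, aiming in block $i$ for the endpoint $\sqrt{L_i}$.

If all earlier blocks succeed, block $i$ starts in $[\frac38\sqrt{L_i},\frac52\sqrt{L_i}]$. So the required displacement is admissible, and success keeps the shifted walk positive. If all blocks succeed, it ends at most at $\frac54\sqrt{L_0}$. This has probability at least $c^{O(\log k)}$, which proves (9).

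**Step 4: a valid string of small height.** Let $J_k$ count the legal strings of length $k$ whose heights satisfy the event in (9). By (5), $\mathbb EJ_k\ge k^{-C}$.

Condition on the rows along one counted string. Each of the at most $|V|k$ legal prefixes that branch off it has height at least $-C$. By (5), each has an expected number at most $C$ of counted extensions. Thus $\mathbb EJ_k^2\le Ck\,\mathbb EJ_k$, and the second moment inequality gives $\Pr[J_k>0]\ge k^{-C}$, from every starting state.

Choose $n_0$ so that every state can reach an accepting state in exactly $n_0$ steps. There are at least $ce^{j\Lambda(0)}$ legal prefixes of length $j=\lceil A\log n\rceil$. Their subtrees are independent and their heights are $O(\log n)$.

Take $A$ large, apply the previous bound in each subtree with $k=n-j-n_0$, and append $n_0$ tokens to reach acceptance. With probability tending to one,

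$$H_{\min}:=\min_{x\in\mathcal C}H(x)\le C\log n.$$

On this event, since $\beta\le1$, every valid $x$ satisfies

$$\mu^\star(x)\le e^{-(H(x)-H_{\min})/\beta}\le n^Ce^{-H(x)}.$$

Together with (5), this gives for every set $\mathcal A$ of height trajectories

$$\mathbb E\mu^\star(\mathcal A)\le o(1)+n^C\Pr[(H_t)_{t\le n}\in\mathcal A].\tag{10}$$

**Step 5: the lower bound.** Take $a=c_1\sqrt{n/\log n}$ with $c_1$ small. By (8) and (10), the height along a draw from $\mu^\star$ falls somewhere by more than $a$, with probability tending to one. By (6) and Lemma 9, a sampler returns a valid string with such a fall with probability at most $Cn(T+1)e^{-a}$. This tends to zero for $T\le e^{a/2}$, so the mean error tends to one.

**Step 6: the upper bound.** Take $a=C_1\sqrt{n\log n}$ with $C_1$ large. On live prefixes use the envelope

$$U(v)=Ze^{(a-|v|\Lambda(\beta))/\beta},\qquad\text{so that}\qquad \frac{p(v)U(v)}{Z}=e^{(a-H(v))/\beta}.$$

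Since $\Phi(v)\le Z/p(v)$, a prefix can exceed this envelope only if $H(v)>a$. By (7) and (10), $\mathbb Eb(U)\to0$.

Also $\min\{1,e^{x/\beta}\}\le e^x$ for all real $x$, so (5) gives $\mathbb E\kappa(U)\le Cne^a$. By Theorem 2 and Jensen's inequality, the state beam of width $N\ge e^{2a}$ has mean error tending to zero. □
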